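# Universal Approximation of Derivatives Can Require Any Prescribed Number of Hidden Layers

Claude

*Autonomous unpublished manuscript*

**Abstract**—*One hidden layer with a nonpolynomial $C^m$ activation function can approximate a mapping together with its derivatives through order $m$. We show that without this smoothness, universality can depend on depth even when width is unrestricted. For every $L^*\ge2$ we construct a strictly increasing Lipschitz sigmoid for which $L^*$ hidden layers approximate every smooth mapping and its derivatives, through any given order, uniformly on compact sets. With fewer layers, the same sigmoid approximates a continuous gradient in the uniform norm no better than affine functions do. For continuously differentiable nonpolynomial activations, we determine how the least sufficient depth can vary with the order of the derivative. The possible sequences of depths are exactly the nondecreasing sequences in $\mathbb N\cup\{\infty\}$ that begin with 1. The activations are obtained by Baire category arguments.*

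**Keywords**—Approximation, Derivatives, Depth hierarchy, Lower bounds, Sobolev space, Feedforward networks.

## 1. INTRODUCTION

Hornik, Stinchcombe, and White (1990) (HSW) proved that networks with one hidden layer can approximate a mapping and its derivatives through order $m$. They assume that the activation $G$ is *$l$-finite* for some $l\ge m$, meaning that $G\in C^l(\mathbb R)$ and $0<\int|D^lG|<\infty$. They also observe that their conclusions carry over to deeper networks. The integrability condition was later removed, and it is enough that $G\in C^m$ not be a polynomial (Hornik, 1991, 1993; Li, 1996; Pinkus, 1999; for $m=0$, Leshno, Lin, Pinkus, & Schocken, 1993). Polynomials fail at every fixed depth. Hence, for $G\in C^m$, either one hidden layer is universal or no fixed number of layers is.

The smoothness hypothesis remains, and it is not necessary. The nowhere differentiable function $G(t)=\sum_{j\ge0}2^{-j}\cos(4^jt)$ satisfies $G(t)-G(4t)/2=\cos t$, so two rough units can act as one smooth unit. HSW's Definition 2.1 accommodates this, because it requires only some network outputs to lie in the space being approximated. One may therefore hope for a general form of their theorem: whenever some fixed depth can approximate derivatives, one hidden layer can, or perhaps two.

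We show that no such theorem holds, with any bound on the depth. This is so already for first derivatives and monotone Lipschitz sigmoids, for which every network has a bounded generalized gradient. Among HSW's own $l$-finite sigmoids, we show that the depths needed for orders $l+1,l+2,\dots$ obey no constraint except monotonicity.

The depth separations of Eldan and Shamir (2016) and Telgarsky (2016) concern the number of units, and disappear when width is unrestricted. Separations between one and two hidden layers at unrestricted width are known for inverse problems (Sontag, 1992), localized approximation (Chui, Li, & Mhaskar, 1994), and noncompact domains (van Nuland, 2024). The closest precedent we know is the use of composition to raise the order of a spline (Mhaskar, 1993). For $G(t)=\max(t,0)^2$, counting degrees shows that $C^m$ approximation takes $\lceil\log_2(m+1)\rceil$ layers. That gives one particular depth for each order. We know of no earlier result in which the necessary depth is finite but arbitrarily large at a fixed order.

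Several ingredients have earlier sources. Storing different functions on different intervals of one activation is a device of Maiorov and Pinkus (1999). It serves there to make small networks powerful, an aim pursued in Sobolev norms by Li, Yang, and Zhang (2026). Fefferman (1994) and Vlačić and Bölcskei (2022) exclude cancellation among deep units by means of complex singularities. We use two other tools. One extends to networks the theorem of Borwein and Wang (2000) that a typical Lipschitz function has maximal generalized gradients. The other is entropy counting, as used for superpositions by Vitushkin and by Kolmogorov and Tikhomirov (1959).

Section 2 fixes notation and Section 3 states the results. Section 4 describes the activations and the networks that use them, and Section 5 concludes. All proofs are in the Mathematical Appendix.

## 2. BACKGROUND ON NETWORKS AND DENSENESS

A network with $r$ inputs and $L\ge1$ hidden layers computes
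$$x^{(0)}=x,\qquad x^{(j)}=G(W_jx^{(j-1)}+b_j)\quad(1\le j\le L),\qquad g(x)=\beta\cdot x^{(L)}+\beta_0,$$
where $G$ acts on each coordinate. The coordinates of $W_jx^{(j-1)}+b_j$ are the *preactivations* of layer $j$. We write $\Sigma_L^r(G)$ for the set of all such $g$, with arbitrary finite widths and real weights.

A *sigmoid* is a continuous, bounded, strictly increasing function on $\mathbb R$. Rescaling its limits to 0 and 1 leaves $\Sigma^r_L(G)$ unchanged. As in HSW, $W^m_p(U)$ consists of the functions whose generalized derivatives through order $m$ lie in $L_p(U)$. Vectors carry the Euclidean norm.

**DEFINITION 2.1.** *Depth $L$ is $m$-universal for $G$ if, for every $r$, every $f\in C^m(\mathbb R^r)$, every closed cube $Q$ and every $\varepsilon>0$, some $g\in\Sigma^r_L(G)$ is $C^m$ near $Q$ and satisfies*
$$\max_{|\alpha|\le m}\ \sup_Q|D^\alpha f-D^\alpha g|<\varepsilon .$$
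*The least such $L$ is denoted $d_G(m)$, with $d_G(m)=\infty$ if there is none.* □

Our lower bounds compare a network with an affine function determined by its weights.

**DEFINITION 2.2.** *The linear part of a network is the gradient $a\in\mathbb R^r$ of the affine function obtained by replacing $G$ with the identity in every unit.* □

Put $\Gamma(t)=G(t)-t$. Each preactivation is a linear combination of $1$, the inputs, and the functions $\Gamma(u)$ for preactivations $u$ of earlier layers. Likewise,
$$g(x)=a\cdot x+b+\sum_u c_u\Gamma(u(x)),\tag{1}$$
where $u$ runs over all preactivations and $a$ is the linear part. The restriction $t\mapsto g(x+te)$ is a one-input network of the same depth with linear part $a\cdot e$.

## 3. MAIN RESULTS

The first theorem gives the exact error of best uniform approximation of a gradient below a critical depth, which can be chosen freely.

**THEOREM 3.1.** *For every integer $L^*\ge2$ there is a Lipschitz sigmoid $G$ with the following properties.*

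*(a) Every depth $L\ge L^*$ is $m$-universal for every $m$.*

*(b) If $L<L^*$, $U\subset\mathbb R^r$ is nonempty, bounded and open, and $f\in C^1(U)$, then*
$$\inf_{g\in\Sigma^r_L(G)}\ \operatorname*{ess\,sup}_U|\nabla f-\nabla g|\;=\;\inf_{a\in\mathbb R^r}\ \sup_U|\nabla f-a| .\qquad\square$$

For example, take $f(x)=x^2$ on $(-1,1)$ and $L^*=100$. The infimum of the error in the derivative is 2 at each of the depths $1,\dots,99$, and 0 at depth 100.

Every network competes in (b), since every network is Lipschitz. The uniform norm is essential: for $p<\infty$, the usual mollification argument approximates smooth functions in $W^1_p$ with one hidden layer. In the next theorem the obstruction is present for every $p$.

**THEOREM 3.2.** *Let $1=L_1\le L_2\le\cdots$ be a sequence in $\mathbb N\cup\{\infty\}$. There is a sigmoid $G$ with $G'>0$, which is $l$-finite for every $l\ge1$ with $L_l=1$, such that the following hold for all $m\ge1$ and all finite $L\geq 1$.*

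*(a) If $L\ge L_m$, then depth $L$ is $m$-universal.*

*(b) If $L<L_m$ and $U\subset\mathbb R^r$ is connected and open, then every $g\in\Sigma^r_L(G)$ whose restriction to $U$ is locally in $W^m_1$ is affine on $U$.* □

With $L_m=m$, each additional derivative costs exactly one additional layer. With $L_m=1$ for $m\le l$ and $L_m=\infty$ for $m>l$, we obtain an $l$-finite sigmoid for which HSW's restriction $m\le l$ cannot be relaxed at any depth.

**COROLLARY 3.3.** *A sequence in $\mathbb N\cup\{\infty\}$ equals $(d_G(m))_{m\ge1}$ for some nonpolynomial $G\in C^1(\mathbb R)$ if and only if it is nondecreasing and begins with 1.* □

**COROLLARY 3.4.** *Let $G$ be as in Theorem 3.2, $m\ge1$ and $1\le p<\infty$. Let $U$ be a nonempty bounded open set for which $C_0^\infty(\mathbb R^r)$ is dense in $W^m_p(U)$. Then $\Sigma^r_L(G)$ contains a subset dense in $W_p^m(U)$ if and only if $L\ge L_m$.* □

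We add an elementary complement in which the depth may grow with the accuracy. It identifies the orders at which depth always compensates for a discontinuous $m$th derivative.

**PROPOSITION 3.5.** *Let $m\ge3$, and let $G$ be nonaffine and everywhere $m$ times differentiable, with $D^mG$ locally bounded. Then networks of unrestricted depth approximate every $f\in C^m(\mathbb R^r)$ and its derivatives through order $m$ uniformly on compact sets. The corresponding statements for $m=1$ and $m=2$ are false, even for sigmoids.* □

## 4. THE ACTIVATIONS AND THEIR NETWORK IMPLEMENTATION

The idea is to hide a smooth function under noise on one interval, and to place a reparametrized copy of the noise on another. A network can remove the noise by subtraction, but only after computing the reparametrization. We arrange for this computation to take a prescribed number of layers.

Fix a smooth sigmoid $G_0$ with $0<G_0'\le1$, with all derivatives of positive order integrable, and with $G_0(t)=t$ on $[-1,3]$. The *cells* are the intervals $(j,j+1)$ for integers $j\ne1,2$, together with
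$$A_k=(1+2^{-k},\,1+2^{1-k}),\qquad B_k=A_k+1,\qquad k\ge1.$$
They are disjoint and cover all but countably many points. We write $P=(-1,0)$ and $K=(0,1)$.

The construction uses a set $\Lambda\subset\mathbb N$, whose elements we call *locks*, integers $n_k\ge2$ and numbers $\varepsilon_k>0$ for $k\in\Lambda$, and a Lipschitz function $\varphi$. This function vanishes on $P$ and at all cell endpoints in $[-1,3]$, and $|\varphi'|\le1$ on $K$. Thus
$$R(s)=s+\varphi(s)/2$$
is an increasing homeomorphism of $K$ with slopes in $[1/2,3/2]$. Writing $R^n$ for its $n$th iterate, define a homeomorphism $w_k:B_k\to A_k$ by
$$w_k\big(2+2^{-k}(1+s)\big)=1+2^{-k}\big(1+R^{n_k-1}(s)\big),\qquad s\in K.$$
Its slopes lie in $[2^{1-n_k},2^{n_k-1}]$. The activation is
$$G(t)=\begin{cases}t+\varphi(t)+\varepsilon_k\varphi(w_k(t)),&t\in B_k,\ k\in\Lambda,\\ t+\varphi(t),&\text{otherwise.}\end{cases}\tag{2}$$
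We choose $\varphi$ from a residual subset of a completely metrizable space $X$. The cells on which the members of $X$ are free to vary are called *noisy*.

**The Lipschitz setting (Theorem 3.1).** Take $\Lambda=\{1\}$, $n_1=L^*$ and $\varepsilon_1=2^{-L^*-1}$. Fix a nonzero $h\in C_0^\infty(B_1)$ with $|h'|\le4^{-L^*}$, and put $\varphi_0(t)=G_0(t)-t+h(t)$. All cells except $P$ and $B_1$ are noisy. Let $X$ consist of the 1-Lipschitz functions that equal $\varphi_0$ outside the noisy cells, with the uniform metric.

**The smooth setting (Theorem 3.2).** If every $L_m$ is 1, we simply use $G_0$. Otherwise let $l$ be the largest index with $L_l=1$. Take $\Lambda=\{k:1<L_k<\infty\}$ and $n_k=L_k$. All cells except $P$ are noisy. The *order* $\kappa(C)$ of a noisy cell is $k$ if $C=B_k$ with $k\in\Lambda$, and $l$ otherwise. Thus $\kappa(C)\ge l\ge1$.

Choose summable numbers $0<\delta_C\le\frac13\inf_CG_0'$. Let $X$ consist of the functions
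$$\varphi(t)=G_0(t)-t+\sum_{C\text{ noisy}}\xi_C(t),$$
where $\xi_C\in C^{\kappa(C)}(\mathbb R)$ vanishes outside $C$ and has $C^{\kappa(C)}$ norm at most $\delta_C$. Give $X$ the product topology of these closed balls. Convergence in $X$ implies uniform convergence.

Since $\varphi$ vanishes to order $l$ at the ends of $A_k$, the function $\varphi\circ w_k$ extends by zero to a $C^l$ function. Once $\varphi$ is chosen, take $\varepsilon_k$ so small that $\varepsilon_k\varphi\circ w_k$ has $C^l$ norm at most $\delta_{B_k}$.

**Removing the noise.** Because $G$ is the identity on $P$, one unit can carry any bounded signal through a layer exactly, after rescaling. For $s\in K$ we have $R(s)=(s+G(s))/2$. Hence $n_k-1$ layers compute $w=w_k(t)$ from $t\in B_k$ while carrying $t$ along. One more layer gives
$$G(t)-t-\varepsilon_k\big(G(w)-w\big)=\varphi(t),\qquad t\in B_k.\tag{3}$$
Thus a block with $n_k$ layers and at most four units per layer acts as one unit with the smoother activation $\varphi|_{B_k}$. Such blocks, run in parallel, give the positive halves of the theorems. The main work is to show that no shallower network, however wide, achieves the same effect in another way.

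## 5. SUMMARY AND CONCLUDING REMARKS

When the activation is $C^m$, additional layers do not affect $m$-universality. Without that hypothesis, the least universal depth can be any integer, even for first derivatives and Lipschitz sigmoids. For nonpolynomial $C^1$ activations it can be any nondecreasing function of the order that starts at 1. The lower bounds also cover connections that skip layers, since the cell $P$ simulates these on bounded sets.

These results delimit what a general approximation theorem can assert. The activations are not explicit, identity (3) needs exact weights, and we make no claim that those weights can be learned.

## MATHEMATICAL APPENDIX

We start with a local form of the standard denseness argument (see Pinkus, 1999).

**LEMMA A.1.** *If some $\psi\in\Sigma^1_L(G)$ is $C^m$ and not a polynomial on an open interval $B$, then depth $L$ is $m$-universal.* □

*Proof.* Let $Y$ be the closed span in $C^m(Q)$ of those functions $\psi(\gamma\cdot x+b)$ whose argument stays in $B$ on $Q$. Finite combinations of these functions belong to $\Sigma^r_L(G)$ and are $C^m$ near $Q$.

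Given a multi-index $\alpha$, choose $\rho\in C_0^\infty(B)$ with $\int\psi D^{|\alpha|}\rho\ne0$. Then $H(t)=\int\psi(t+b)\rho(b)\,db$ is smooth near 0, and $D^{|\alpha|}H(0)\ne0$. For small $\gamma$, Riemann sums show that $H(\gamma\cdot x)\in Y$. Difference quotients in $\gamma$ at 0 then give $x^\alpha D^{|\alpha|}H(0)\in Y$. Thus $Y$ contains all polynomials, and hence the restriction of every $f\in C^m(\mathbb R^r)$. □

From now on, $I$ and $J$ denote nondegenerate compact intervals, and
$$S_I(f)=\sup\Big\{\frac{f(y)-f(x)}{y-x}:x,y\in I,\ x<y\Big\}.$$

A *$\varphi$-circuit* is a finite, possibly empty, list of functions $u_1,\dots,u_q$ of one variable, called its *arguments*, such that
$$u_i\in\operatorname{span}\{1,x,\varphi(u_1),\dots,\varphi(u_{i-1})\}.$$
Its *outputs* are the members of $\operatorname{span}\{1,x,\varphi(u_1),\dots,\varphi(u_q)\}$. A pair $(u,v)$ of outputs of one circuit is *fresh on $I$* if $u(I)$ lies in a noisy cell and is disjoint from every $u_i(I)$. Freshness passes to subintervals.

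For fixed $q$, let $\theta$ be the finite vector of all coefficients defining $u_1,\dots,u_q,u,v$. As elements of $C(I)$, these functions depend continuously on $(\varphi,\theta)$. For fixed $\varphi$ they are Lipschitz in $\theta$ on bounded sets. Induction on $i$ gives the following observation.

> **(O)** Suppose that $\varphi=\varphi^*$ outside $\operatorname{int}J$, and that the arguments of a $\varphi$-circuit avoid $\operatorname{int}J$ on $I$. Then the $\varphi^*$-circuit with the same coefficients has the same arguments and outputs on $I$.

**LEMMA A.2.** *In the Lipschitz setting, a residual set of $\varphi\in X$ has the following property. For every $I$, every pair $(u,v)$ fresh on $I$, every $c\in\mathbb R$ and both signs $\sigma=\pm1$,*
$$S_I(v+\sigma cu)\le S_I(v+c\varphi(u)).\qquad\square$$

*Proof.* Fix integers $q,M$, a sign $\sigma$, rationals $T<T'$, and intervals $I,J$ with rational endpoints, with $J$ inside a noisy cell. Let $\mathcal E$ be the set of $\varphi\in X$ for which some $(\theta,c)$ of norm at most $M$ satisfies:

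1. the arguments avoid $\operatorname{int}J$ on $I$, and $u(I)\subset J$;
2. $S_I(v+c\varphi(u))\le T$;
3. the difference quotient of $v+\sigma cu$ between the endpoints of $I$ is at least $T'$.

Any $\varphi$ violating the assertion belongs to one of these countably many sets. The conditions are closed and the parameters range over a compact set, so $\mathcal E$ is closed. It remains to show that its interior is empty.

Suppose otherwise. Since $\varphi_0$ has Lipschitz constant less than 1 on $J$, a convex combination with $\varphi_0$ gives an interior point $\varphi^*$ of $\mathcal E$ with Lipschitz constant $\lambda<1$ on $J$. Divide $J$ into $n$ equal parts. On each part, replace $\varphi^*$ by the function with slope $+1$ followed by slope $-1$ that has the same endpoint values. The resulting functions $\varphi_n\in X$ converge to $\varphi^*$, so they lie in $\mathcal E$ for large $n$.

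Pass to a subsequence along which their parameters $(\theta_n,c_n)$ converge to some $(\theta,c)$. By (O), the corresponding outputs $u^n,v^n$ are outputs of $\varphi^*$-circuits. Composition with a fixed Lipschitz function $\mathbb R\to\mathbb R$ is continuous from $W^1_2(I)$ to itself (Marcus & Mizel, 1979). Therefore $u^n\to u$ and $v^n\to v$ in $W^1_2(I)$, where $u,v$ correspond to $(\varphi^*,\theta)$. All these functions have uniformly bounded Lipschitz constants.

Almost everywhere, $(\varphi_n(u^n))'=\pm(u^n)'$. Put $p_n=(u^n+\sigma\varphi_n(u^n))'$. At almost every point where $p_n\ne0$, we have $(\varphi_n(u^n))'=\sigma(u^n)'$. Condition 2 therefore gives
$$p_n\cdot\big((v^n)'+\sigma c_n(u^n)'-T\big)_+=0\quad\text{a.e.}$$
The $p_n$ are uniformly bounded and their primitives converge uniformly, so they converge weak-star to $p=(u+\sigma\varphi^*(u))'$. The second factor converges in $L_2$. Consequently
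$$p\cdot(v'+\sigma cu'-T)_+=0\quad\text{a.e.}$$

Since $|p|\ge(1-\lambda)|u'|$, we get $v'+\sigma cu'\le T$ almost everywhere on $\{u'\ne0\}$. Almost everywhere on $\{u'=0\}$, we have $v'+\sigma cu'=(v+c\varphi^*(u))'\le T$, by the limit of condition 2. Integrating over $I$ contradicts the limit of condition 3. □

**LEMMA A.3.** *In the smooth setting, a residual set of $\varphi\in X$ has the following property. If $(u,v)$ is fresh on $I$, $u$ is nonconstant on $I$, and $u(I)$ lies in a cell of order $k$, then $v+\varphi(u)\notin W^{k+1}_1(I)$.* □

*Proof.* Fix integers $q,M$ and intervals $I,J$ with rational endpoints, with $J$ inside a cell $C$ of order $k\ge1$. Let $\mathcal K$ be the uniform closure of the ball of radius $M$ in $W^{k+1}_1(I)$.

*Step 1: As $n\to\infty$, $\mathcal K$ can be covered by $e^{o(n)}$ sets of uniform diameter $O(n^{-k-1/2})$.* This is a weak form of an estimate of Birman and Solomyak (1967). Functions $f$ in the ball have uniformly bounded derivatives through order $k$. Cut $I$ into at most $2\nu$ pieces, each of length at most $|I|/\nu$ and each carrying at most $M/\nu$ of $\int|D^{k+1}f|$. On each piece, a Taylor polynomial of degree $k$ has error $O(\nu^{-k-1})$.

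Round the cut points and the coefficients to grids of mesh $\nu^{-k-1}$. The error keeps this order, because $f$ and the polynomials are uniformly Lipschitz. There are $\exp(O(\nu\log\nu))$ rounded functions. Now take $\nu=\lceil n^{(k+1/2)/(k+1)}\rceil$.

*Step 2: The exceptional sets are nowhere dense.* Let $\mathcal E$ be the set of $\varphi\in X$ for which some $\theta$ of norm at most $M$ has arguments avoiding $\operatorname{int}J$ on $I$, has $u(I)\supset J$, and has $v+\varphi(u)\in\mathcal K$. As before, $\mathcal E$ is closed, and these countably many sets contain every $\varphi$ violating the assertion.

If $\mathcal E$ has an interior point, it has one, $\varphi^*$, whose component $\xi_C$ has norm less than $\delta_C$. Divide $J$ into $n$ equal parts. Let $\chi_1,\dots,\chi_n$ be affine copies of a fixed nonnegative smooth bump of height 1, supported inside the respective parts. For a small $\eta>0$ independent of $n$, all the functions
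$$\varphi_\omega=\varphi^*+\eta n^{-k}\sum_j\omega_j\chi_j,\qquad\omega\in\{0,1\}^n,$$
belong to $\mathcal E$. Choose parameters $\theta_\omega$ for each of them, with outputs $u_\omega,v_\omega$, and put $f_\omega=v_\omega+\varphi_\omega(u_\omega)\in\mathcal K$. By (O), $u_\omega$ and $v_\omega$ are the outputs determined by $(\varphi^*,\theta_\omega)$.

The parameter ball is covered by polynomially many sets of diameter $n^{-k-1}$. By Step 1 and the pigeonhole principle, for large $n$ there are $\omega\ne\omega'$ with
$$|\theta_\omega-\theta_{\omega'}|\le n^{-k-1},\qquad\|f_\omega-f_{\omega'}\|=O(n^{-k-1/2}),$$
where $\|\cdot\|$ is the uniform norm on $I$. Members of $X$ are 2-Lipschitz, so
$$\|(\varphi_\omega-\varphi_{\omega'})(u_\omega)\|\le\|f_\omega-f_{\omega'}\|+\|v_\omega-v_{\omega'}\|+2\|u_\omega-u_{\omega'}\|=O(n^{-k-1/2}).$$
The left side equals $\eta n^{-k}$ because $u_\omega(I)\supset J$. This is a contradiction. □

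By Baire's theorem, fix $\varphi$ as in Lemma A.2 or Lemma A.3, and define $G$ by (2). In both settings:

> **(F)** If $(u,v)$ is fresh on $I$ and $u$ is nonconstant on $I$, then $v+\varphi(u)$ is not identically zero on $I$.

In the smooth setting this is immediate. In the Lipschitz setting, suppose $v+\varphi(u)=0$. Apply Lemma A.2 to $(u,v)$ with $c=1$ and to $(u,-v)$ with $c=-1$. Then $v+u$ and $v-u$ are both nonincreasing and nondecreasing, so $u$ is constant.

Now fix a depth $L$, with $L<L^*$ in the Lipschitz setting. Call a lock $k$ *shut* if $n_k>L$. Let $\Omega$ be the union of all cells except $P$ and the cells $B_k$ of shut locks. Every cell in $\Omega$ is noisy.

A *basis on $I$* is a list $e_1,\dots,e_q$ of the following kind, where $V_i=\operatorname{span}\{1,x,e_1,\dots,e_i\}$. Each $e_i$ comes with a nonconstant $z_i\in V_{i-1}$. The sets $z_i(I)$ are pairwise disjoint subsets of $\Omega$. Each element has one of two types:

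- *plain:* $e_i=\varphi(z_i)$;
- *locked:* $e_i=\varphi(y_i)+\varepsilon_k\varphi(z_i)$, where $k$ is shut, $y_i\in V_{i-1}$, $y_i(I)\subset B_k$ and $z_i=w_k(y_i)$.

For each $i$, the functions $z_j$ with $j<i$, together with the $y_j$ of locked elements with $j\le i$, form a circuit. Their ranges miss $z_i(I)$. Hence:

> **(B)** The pair $(z_i,v)$ is fresh on $I$ for every $v\in V_{i-1}$. If $e_i$ is locked, so is $(z_i,v+c\varphi(y_i))$ for every $c$.

**LEMMA A.4.** *Let $g$ be computed by a one-input network of depth $L$ with linear part $a$. Every interval contains a subinterval $I$ carrying a basis such that, for some constants $b,c_i$,*
$$g=ax+b+\sum_ic_ie_i\quad\text{on }I.\qquad\square$$

*Proof.* The proof has three steps.

*Step 1: For any basis, $1,x,e_1,\dots,e_q$ are linearly independent on every subinterval.* Suppose this holds through index $i-1$. Then $z_i$ is nonconstant on every subinterval. A relation with a nonzero coefficient on $e_i$ would contradict (B) and (F).

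It follows that a basis remains a basis on a subinterval, and that expansions in it are unique. Also, let $z\in V_q$ be nonconstant with values in $\Omega$. Either $z$ equals some $z_i$, or each $z-z_i$ is nonzero on a dense open set. In the second case we call $z$ *new*. We can then shrink $I$ so that $z(I)$ misses every $z_i(I)$, and append an element associated with $z$.

*Step 2: Heights.* Define heights recursively. A plain $e_i$ with $z_i(I)\subset K$ has height $\operatorname{ht}(z_i)+1$. All other $e_i$, and also $1$ and $x$, have height 0. The height of a member of $V_q$ is the largest height occurring in its expansion, with $\operatorname{ht}(0)=0$. Shrinking $I$ and appending elements do not change heights. We shall maintain two conditions:

- (i) if $e_i$ is plain and $z_i(I)\subset A_k$ with $k$ shut, then $\operatorname{ht}(z_i)\le L-1$;
- (ii) if $e_i$ is locked, then $\operatorname{ht}(z_i)\ge L$.

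*Step 3: Processing the network.* Begin with the empty basis and treat the preactivations one at a time, layer by layer. We show that for a preactivation $u$ of layer $j$, after shrinking $I$ and extending the basis, $\Gamma(u)$ is a combination of $1$ and the $e_i$, with height at most $j$. By (1), this proves the lemma.

By induction, $u\in V_q$ and $\operatorname{ht}(u)\le j-1\le L-1$. If $u$ is constant, so is $\Gamma(u)$. Otherwise, shrink $I$ so that $u(I)$ lies in one cell. If that cell is $P$, then $\Gamma(u)=0$.

Suppose the cell is neither $P$ nor a $B_k$ with $k\in\Lambda$. Then $\Gamma(u)=\varphi(u)$. If $u$ is new, append this as a plain element, which preserves (i). If $u=z_i$, then $e_i$ is plain by (ii), and $\Gamma(u)=e_i$. In both cases the height is at most $j$.

Finally, suppose the cell is $B_k$ with $k\in\Lambda$. Put
$$s_0=2^k(u-2)-1,\qquad s_{\nu+1}=R(s_\nu)=s_\nu+\varphi(s_\nu)/2\quad(0\le\nu<n_k-1).$$
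Each $s_\nu$ is nonconstant with values in $K$. The $z_i$ of a locked element has values outside $K$, so each $\varphi(s_\nu)$ in turn is a plain element or can be appended as one. Its height is $\operatorname{ht}(s_\nu)+1$, so it does not occur in the expansion of $s_\nu$. Therefore $\operatorname{ht}(s_{\nu+1})=\operatorname{ht}(s_\nu)+1$. The nonconstant function $z=w_k(u)$ thus belongs to the enlarged space, has values in $A_k$, and satisfies
$$\operatorname{ht}(z)\ge n_k-1.$$

If $k$ is not shut, neither $u$ nor $z$ can be the $z_i$ of a locked element. Hence $\varphi(u)$ and $\varphi(z)$ are plain elements or can be appended as such. Then $\Gamma(u)=\varphi(u)+\varepsilon_k\varphi(z)$ has the required form, with height 0.

If $k$ is shut, then $\operatorname{ht}(z)\ge L$. If $z$ is new, append $\Gamma(u)$ as a locked element, which preserves (ii). If $z=z_i$, then $e_i$ is locked by (i). Injectivity of $w_k$ gives $y_i=u$, so $\Gamma(u)=e_i$. The height is again 0. □

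*Proof of Theorem 3.1.* The function $G$ is Lipschitz and agrees with $G_0$ at the integers. It is the identity on $P$, and $G'\ge1-\frac1{16}-\frac14$ almost everywhere on $B_1$. Elsewhere $G'=1+\varphi'\ge0$ almost everywhere. Lemma A.2 with $(u,v)=(x,0)$ gives $S_I(\varphi)\ge1$ for every $I$ in a noisy cell, so $G$ is constant on no interval. Thus $G$ is a sigmoid.

By (3), depth $L^*$ computes the smooth nonpolynomial function $h$ on $B_1$. So does every greater depth, by means of $P$. Lemma A.1 gives (a).

For (b), first let $g$ be a one-input network of depth $L<L^*$ with linear part $a$. We claim that
$$S_{I_0}(g)\ge a\quad\text{for every interval }I_0.\tag{4}$$
Take $I\subset I_0$ and a basis from Lemma A.4, and put $g_i=ax+b+\sum_{j\le i}c_je_j$. Since $S_I(g_0)=a$, it suffices to show that $S_I(g_i)\ge S_I(g_{i-1})$.

If $e_i$ is plain, then (B) and Lemma A.2 give
$$S_I(g_i)\ge\max_\pm S_I(g_{i-1}\pm c_iz_i)\ge S_I(g_{i-1}).$$
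If $e_i$ is locked, they give
$$S_I(g_i)\ge\max_\pm S_I\big(g_{i-1}+c_ih(y_i)\pm c_i\varepsilon_1z_i\big).$$
The increments between any two points of $I$ satisfy
$$|\Delta h(y_i)|\le4^{-L^*}|\Delta y_i|=\varepsilon_12^{1-L^*}|\Delta y_i|\le\varepsilon_1|\Delta z_i|.$$
For each pair of points, one of the two signs therefore gives an increment of at least $\Delta g_{i-1}$. This proves (4).

Now let $g\in\Sigma_L^r(G)$ have linear part $a$, and suppose that $E=\operatorname{ess\,sup}_U|\nabla f-\nabla g|$ is finite. Then $g-f$ is $E$-Lipschitz on every ball in $U$. Apply (4) on segments with unit direction $e$ that shrink to a point $x\in U$. Continuity of $\nabla f$ gives $a\cdot e\le\nabla f(x)\cdot e+E$. Since $e$ and $x$ are arbitrary, $\sup_U|\nabla f-a|\le E$.

The opposite inequality between the infima holds because every affine function is computed exactly on the bounded set $U$, by means of $P$. □

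*Proof of Theorem 3.2.* If all $L_m$ equal 1, then (b) is vacuous and $G_0$ satisfies (a) by Lemma A.1 and the use of $P$. Otherwise, $G-G_0$ is a sum of $C^l$ functions, one for each noisy cell $C$, vanishing outside $C$ and of $C^l$ norm at most $2\delta_C$. Hence $G$ is bounded, $G\in C^l$, and $G'\ge G_0'/3>0$. The cells have length at most 1, so $D^jG$ is integrable for $1\le j\le l$. It is not identically zero, since a sigmoid is not a polynomial. Thus $G$ is $j$-finite for these $j$.

For (a), if $L_m=1$, apply Lemma A.1 to $G$ on a bounded interval where it is not a polynomial. If $1<L_m<\infty$, then (3) computes $\varphi|_{B_m}$ at depth $L_m$. This function is $C^m$, and Lemma A.3 with $(u,v)=(x,0)$ shows that it is not a polynomial. Lemma A.1 applies again. Extra layers are supplied by $P$.

For (b), let $L<L_m$, so that $m>l\geq1$. A cell of $\Omega$ has either order $l$ or an order $k$ with $L_k\le L<L_m$. In both cases its order is at most $m-1$.

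Suppose a one-input network $g$ of depth $L$, with linear part $a$, is in $W_1^m$ on an interval $I_0$. Apply Lemma A.4 inside any subinterval of $I_0$. If some $c_i$ is nonzero, take the largest such $i$. By (B), a nonzero multiple of $g$ equals $v+\varphi(z_i)$ on $I$, with $(z_i,v)$ fresh. This contradicts Lemma A.3. Therefore $g'=a$ on a dense subset of $I_0$, and on all of $I_0$ because $g\in C^1$.

For $r$ inputs, take a closed cube in $U$. The restriction of $g$ to almost every segment across the cube parallel to the $i$th axis is in $W^m_1$. On these segments $\partial g/\partial x_i=a_i$. By continuity $\nabla g=a$ throughout $U$, so $g$ is affine there. □

*Proof of Corollary 3.3.* For nonpolynomial $G\in C^1$, Lemma A.1 gives $d_G(1)=1$. Since polynomials are dense in $C^m(Q)$, an $(m+1)$-universal depth is $m$-universal. Thus the conditions are necessary. Theorem 3.2 shows that they are sufficient, because affine functions cannot approximate $x_1^2$ on a cube. □

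*Proof of Corollary 3.4.* If $L\ge L_m$, apply Theorem 3.2(a) to members of $C_0^\infty(\mathbb R^r)$ on a cube containing $U$. If $L<L_m$, every network output in $W^m_p(U)$ is affine on a fixed ball in $U$. Such outputs cannot converge to $x_1^2$. □

*Proof of Proposition 3.5.* Let $m\ge3$, and choose $b_1,b_2$ with $G'(b_1)\ne0$ and $G''(b_2)\ne0$. We use the familiar difference quotients (see, e.g., Kidger & Lyons, 2020)
$$\frac{G(b_1+\delta t)-G(b_1)}{\delta G'(b_1)},\qquad\frac{G(b_2+\delta t)+G(b_2-\delta t)-2G(b_2)}{\delta^2G''(b_2)}.$$
As $\delta\to0$, they converge to $t$ and $t^2$ in $C^2$ on bounded sets. Their derivatives of orders $3\le j\le m$ are $O(\delta^{j-2})$ there. Every polynomial is a layered composition of affine maps, identities and squares. Substitute these quotients for the identities and squares. By the chain rule, the resulting networks converge to the polynomial, with derivatives through order $m$, uniformly on compact sets. Denseness of the polynomials proves the first assertion.

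For the counterexamples, Pompeiu (1907) gives a strictly increasing differentiable function on $[0,1]$ whose derivative is bounded and vanishes on a dense set. Composing it with the logistic function gives a sigmoid $\pi$ with the same properties on $\mathbb R$. As in Weil (1976), we use the fact that the zero set of a derivative is a countable intersection of open sets. Thus $\pi'=0$ on a residual set.

For $m=1$, take $G=\pi$. In any one-input network, the derivatives of all first-layer units vanish on a common residual set. So does $g'$, by the chain rule. Hence $g'$ cannot approximate the derivative of $x$ uniformly.

For $m=2$, take the sigmoid $G(t)=\int_t^{t+1}\pi$. Its second derivative is bounded and vanishes on a residual set. Suppose $u$ is twice differentiable with $u''=0$ on a residual set. In
$$(G\circ u)''=G''(u)(u')^2+G'(u)u'',$$
the first term vanishes where $u'=0$. It also vanishes off a meagre subset of the open set $\{u'\ne0\}$, where $u$ is a local homeomorphism. By induction over the layers, every one-input network has $g''=0$ on a residual set. Hence $g''$ cannot approximate the second derivative of $x^2$ uniformly. □
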